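# Graphon Cross-Validation Without Stability: Assessing Arbitrary Estimators on Network Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing a graphon estimator requires comparing losses that cannot be observed. Cheng, Chen, Ma and Zhong state that cross-validation with random imputation tracks these losses up to a common constant, provided that every candidate is stable. We construct a score that needs no assumption on the candidates. For every nonconstant twice continuously differentiable graphon and every pool of polynomial size, it recovers all realized full-data losses, up to a common constant, with vanishing relative error. The ratio of the selected loss to the optimal loss therefore tends to one. The underlying finite-sample bound is optimal for a range of refitting budgets. We also give a counterexample to the earlier theorem and a corrected score for stable candidates.

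## 1 Introduction

The graphon model describes a network through the connection probabilities of its node pairs. Common estimators of these probabilities sort degrees (Chan and Airoldi, 2014), threshold eigenvalues (Chatterjee, 2015), or rank neighbors (Zhang et al., 2017). Each needs tuning, and each is a discontinuous function of the data.

Cross-validation is the usual tool for tuning, but its guarantees on networks are limited. Chen and Lei (2018), Li et al. (2020) and Wang and Wang (2026) show that their procedures do not underestimate a rank or a number of communities. Li and Le (2021) prove oracle inequalities for arbitrary candidates, with fits on a reduced network as the benchmark. Aalipur and Kilby (2026) study cross-validation for a particular leave-one-out smoother. In regression, wild refitting (Wainwright, 2025) gives upper bounds on the realized loss of firmly non-expansive estimators.

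The closest work is that of Cheng et al., who replace held-out entries by random bits. They assume that one of $K$ folds changes a fit by $O_p(K^{-\alpha})$ in mean square. Their Theorem 1 states that their score $V_K$ and the full-data loss $L$ then satisfy
$$V_K(M)-L(M)-\Lambda=O_p\big(n^{-1}\vee K^{-(1+\alpha)/2}\vee K^{-\alpha}\big),\tag{1}$$
where $\Lambda$ does not depend on the model $M$. Stability is hard to establish for discontinuous estimators. Moreover, an error of order $1/n$ cannot separate losses that are themselves of that order. We also show that their condition does not imply (1).

This article replaces parallel folds by a chain of small imputations. The resulting score is accurate relative to the loss, for arbitrary estimators. Combining it with a reweighted $K$-fold score gives a further guarantee when stability does hold.

## 2 Model Setup

Let $f:[0,1]^2\to[0,1]$ be symmetric, and let $\mu_1,\dots,\mu_n$ be independent and uniform on $[0,1]$. Given these variables, the adjacency matrix $\mathbf A$ has independent entries
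$$a_{ij}\sim\mathrm{Ber}(p_{ij}),\qquad p_{ij}=f(\mu_i,\mu_j),\qquad i<j.$$
We index the $N=n(n-1)/2$ pairs by $e$ and put $\langle\mathbf U,\mathbf U'\rangle=N^{-1}\sum_eU_eU'_e$, with norm $\|\cdot\|$. The unnormalized Euclidean product and norm are $x\cdot y$ and $|x|$. For a probability $q$, write $q[1]=q$ and $q[0]=1-q$.

The pool $\mathcal M$ consists of $m$ arbitrary maps $\mathbf A\mapsto\hat{\mathbf P}(M|\mathbf A)\in[0,1]^N$, which may depend on $n$. Randomized estimators are covered by conditioning on their seeds. Abbreviate $\hat{\mathbf P}_M=\hat{\mathbf P}(M|\mathbf A)$ and $\ell=\log(m+1)$, and define
$$L(M)=\|\hat{\mathbf P}_M-\mathbf P\|^2,\qquad \Lambda=\frac1N\sum_ep_e(1-p_e),\qquad \hat\Lambda=\|\mathbf A-\mathbf P\|^2.$$
The optimal model $M_o$ minimizes $L$. Chebyshev's inequality gives $\hat\Lambda-\Lambda=O_p(1/n)$.

Cheng et al. assign each pair a random fold $k_e\in\{1,\dots,K\}$. They form $\mathbf A^{[-k]}$ by replacing the entries in fold $k$ with independent $b_e\sim\mathrm{Ber}(\theta)$, for fixed $\theta\in(0,1)$. With $w_k$ the proportion of pairs in that fold, they set
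$$\hat{\mathbf P}_k(M)=\frac{\hat{\mathbf P}(M|\mathbf A^{[-k]})-w_k\theta}{1-w_k},$$
truncated to $[0,1]$, with entries $\hat p^{[k]}_e(M)$. Their score and stability measure are
$$V_K(M)=\frac1N\sum_e\big(\hat p_e^{[k_e]}(M)-a_e\big)^2,\qquad Q_K(M)=\max_k\|\hat{\mathbf P}_M-\hat{\mathbf P}_k(M)\|^2.$$
Their Condition 1 is $Q_K(M)=O_p(K^{-\alpha})$.

## 3 Graphon Cross-Validation with Chained Imputation

Divide the pairs into two halves by independent fair coins. A *pilot* is a matrix $\tilde{\mathbf P}\in[0,1]^N$ whose entries on each half depend only on the split and on the data in the other half. The candidates still use the whole network. Expanding squares gives
$$L(M)+\hat\Lambda=\|\mathbf A-\tilde{\mathbf P}\|^2+\|\hat{\mathbf P}_M-\tilde{\mathbf P}\|^2-2\langle\hat{\mathbf P}_M-\tilde{\mathbf P},\mathbf P-\tilde{\mathbf P}\rangle-2R,\tag{2}$$
where $R=\langle\mathbf A-\mathbf P,\mathbf P-\tilde{\mathbf P}\rangle$ will be negligible. It is thus enough to find a substitute $\check{\mathbf P}$ for $\mathbf P$ that is accurate in the directions chosen by the candidates.

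Fix a bound $r>0$ on the pilot's loss, a level $u\in(0,1/4]$, a hold-out probability $w\in(0,1)$, and an integer $T\ge1$. Carry out the following steps separately for each half $J$. All vectors are indexed by $J$. The pilot $\tilde p$ and the observed entries outside $J$ stay fixed.

**Imputation.** Set $\theta_e=0$ if $\tilde p_e<u$, set $\theta_e=1$ if $\tilde p_e>1-u$, and set $\theta_e=\tilde p_e$ otherwise. Start from $x^0=(a_e)_{e\in J}$. At step $t$, draw a set $S_t$ containing each pair independently with probability $w$. Obtain $x^t$ from $x^{t-1}$ by replacing the entries in $S_t$ with fresh $\mathrm{Ber}(\theta_e)$ variables. Call $e$ *exceptional* at $x$ if $\theta_e[x_e]=0$.

**Training.** Given $x\in\{0,1\}^J$, fit every candidate to the network with entries $x$ on $J$. Restrict the fits to $J$ and add $\tilde p$ to the list. Form all ordered differences of these $m+1$ vectors and scale the nonzero ones to unit length. Then set to zero each coordinate that is exceptional at $x$ or exceeds $\tau=\sqrt{w/\ell}$ in absolute value. Call the resulting set $\mathcal H(x)$. It is closed under negation.

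**Validation.** For $0\le j<T$, start at $c=\tilde p$ and perform the following update for $t=j,j-1,\dots,1$:
$$z_e=\frac{I_{\{e\in S_t\}}}{w}(x_e^{t-1}-c_e),\qquad h^*\in\arg\max_{h\in\mathcal H(x^t)}h\cdot z,\qquad c\leftarrow c+(h^*\cdot z)h^*.\tag{3}$$
After each update, project $c$ onto $[0,1]^J$ and then onto the ball $|c-\tilde p|^2\le Nr$. Call the final vector $c^j$.

**Averaging.** Let $\bar c=T^{-1}\sum_{j<T}c^j$. Set $\check p_e=\tilde p_e$ if $e$ is exceptional at $x^0$, and $\check p_e=\bar c_e$ otherwise.

The two halves together give $\check{\mathbf P}$. We select the minimizer $M_V$ of
$$V(M)=\|\mathbf A-\tilde{\mathbf P}\|^2+\|\hat{\mathbf P}_M-\tilde{\mathbf P}\|^2-2\langle\hat{\mathbf P}_M-\tilde{\mathbf P},\check{\mathbf P}-\tilde{\mathbf P}\rangle.\tag{4}$$

For $0<\kappa\le u/2$, let $\Omega_J$ be the event that $|\tilde p-p|^2\le Nr$ and $\max_{e\in J}|\tilde p_e-p_e|\le\kappa$. Put $u_0=0$ if all $p_e\in[2u,1-2u]$, and $u_0=u$ otherwise.

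**Lemma 1.** *Condition on $\mathbf P$, the split, and the entries outside $J$, and suppose that $\Omega_J$ holds. Let $q_e=(1-w)p_e+w\theta_e$ and $\lambda_e=\theta_e[x^1_e]/q_e[x^1_e]$.*

*(a) Given $x^1$, the variables $(I_{\{e\in S_1\}},x_e^0)$ are independent across $e$. The event $e\in S_1$ has probability $w\lambda_e$, and on it $x_e^0\sim\mathrm{Ber}(p_e)$.*

*(b) If $e$ is not exceptional at $x^1$, then $|\lambda_e-1|\le(2\kappa/u)\vee3u_0\le1$.*

*(c) The laws of $x^0$ and $x^1$ are within $w\sqrt{2N(r/u+u_0)}$ in total variation.*

Part (c) takes the place of stability. The fits at $x^0$ and $x^1$ may be very different, but their distributions are close.

Several ingredients are borrowed. Random imputation is due to Cheng et al., and the pilot uses cross-fitting (Chernozhukov et al., 2018). Update (3) is a greedy Kaczmarz step, and we analyze it with the quadratic potential familiar from multicalibration (Hébert-Johnson et al., 2018). The idea that a few draws from a pilot barely change the law of a sample appears in sample amplification (Axelrod et al., 2020).

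**Computational cost.** Each candidate is fitted $2T-1$ times. Apart from the pilot, the remaining work is $O(T^2m^2n^2)$. Below, $T=O(n^{3/10})$, whereas Cheng et al. use $n/5$ folds.

## 4 Theoretical Justification

We first show why a different score is needed.

**Proposition 1.** *Let $f(x,y)=(1+x+y)/4$ and $\theta=1/2$. Use folds with $w_k\le2/K$, and let $n,K\to\infty$. There is a pool of two estimators with $Q_K(M)\le C/K$ for which, in probability,*
$$\max_M|V_K(M)-L(M)-\Lambda|\to\frac1{1152},\qquad \frac{L(\arg\min V_K)}{L(M_o)}\to\frac{24}{23}.$$

Thus (1) fails with $\alpha=1$. The gap is in Lemma S.3 of Cheng et al. That lemma bounds a difference of squares by a squared difference, and it treats held-out entries as typical entries.

Our main theorem uses $\kappa=n^{-3/20}$ and the following settings. The pilots are constructed in Lemma S.1, and $C_0$ is an absolute constant.

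| Setting | Graphon | $r$ | $u$ | $w$ | $T$ | $\varepsilon_n$ |
|---|---|---|---|---|---|---|
| (i) | Lipschitz | $C_0\log n/n$ | $n^{-1/8}$ | $n^{-31/32}$ | $\lceil n^{1/32}\rceil$ | $n^{-33/64}\log n$ |
| (ii) | Lipschitz, $0<f<1$ | $C_0\log n/n$ | $1/\log n$ | $n^{-3/4}$ | $\lceil n^{1/4}\rceil$ | $n^{-5/8}\log n$ |
| (iii) | $C^2$, $0<f<1$ | $n^{-4/5}\log n$ | $1/\log n$ | $n^{-9/10}$ | $\lceil n^{3/10}\rceil$ | $n^{-11/20}\log^2n$ |

Settings (i) and (ii) use a combinatorial least-squares pilot. Setting (iii) runs in polynomial time, apart from the candidate fits.

**Theorem 1.** *In each setting, for every sequence of pools with $\log m=O(\log n)$,*
$$\max_{M\in\mathcal M}\frac{|V(M)-L(M)-\hat\Lambda|}{\sqrt{L(M)+r}}=O_p(\varepsilon_n),\qquad \sqrt{L(M_V)}\le\sqrt{L(M_o)}+O_p(\varepsilon_n).\tag{5}$$
*If $f$ is also nonconstant and $C^2$, then $L(M_V)/L(M_o)\to1$ in probability. In settings (i) and (ii), it then also holds that*
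$$\max_{M\in\mathcal M}\left|\frac{V(M)-\hat\Lambda}{L(M)}-1\right|\to0\quad\text{in probability}.$$

Theorem 1 places no condition on the estimators. In setting (ii), it gives $V(M)-L(M)-\Lambda=O_p(1/n)$ uniformly over candidates with $L(M)\le n^{-3/4}/\log^2n$. For losses of order $\log n/n$, it determines their differences to within $n^{-9/8}$, up to logarithms.

The theorem follows from a bound that holds for every probability matrix. Let $\Delta$ be the smallest nonnegative number such that
$$|\langle\mathbf G,\mathbf P-\check{\mathbf P}\rangle|\le\Delta\|\mathbf G\|$$
whenever $\mathbf G$ is a difference of two matrices in $\{\tilde{\mathbf P}\}\cup\{\hat{\mathbf P}_M:M\in\mathcal M\}$. By (2) and (4),
$$|V(M)-V(M')-L(M)+L(M')|\le2\Delta\|\hat{\mathbf P}_M-\hat{\mathbf P}_{M'}\|.\tag{6}$$
Let $\Omega$ be the event that $\|\tilde{\mathbf P}-\mathbf P\|^2\le r$ and $\max_e|\tilde p_e-p_e|\le\kappa$.

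**Theorem 2.** *(a) For every fixed $\mathbf P$, every pool and every pilot, with $C$ an absolute constant,*
$$\mathbb E[\Delta^2I_\Omega]\le C\left\{\frac rT+\frac{\ell}{Nw}+rw\sqrt{N\Big(\frac ru+u_0\Big)}+r\Big(\frac{\kappa^2}{u^2}+u_0\Big)\right\}.\tag{7}$$

*(b) Let $r\le1/256$ and $1\le T\le N/2$. Consider any randomized score that accesses the candidates only through their fits at $\mathbf A$ and at $T$ further, adaptively chosen, adjacency matrices. There are two estimators and a matrix with $\max_e|p_e-1/2|\le\sqrt r$ such that, with probability at least $1/4$, the left side of (6) for that score is at least*
$$\tfrac12\sqrt{r/T}\,\|\hat{\mathbf P}_M-\hat{\mathbf P}_{M'}\|>0.$$

On the class in (b), take $\tilde{\mathbf P}\equiv1/2$, $u=1/8$, $\kappa=\sqrt r$ and $w=T/(Nr)$. Then (7) is $O(r/T)$ whenever $2\le T\le\min\{(Nr)^{1/4},1/r\}$. Throughout this range, the procedure has the best accuracy possible for its number of refits, up to constants.

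Finally, stability can be used when it is available. Draw the labels $k_e$ independently and uniformly, and set $w_k=1/K$. Let $\bar{\mathbf P}_M=K^{-1}\sum_k\hat{\mathbf P}_k(M)$. With the labels and bits $b_e$ fixed, this is another estimator, which we add to the pool when computing $\check{\mathbf P}$. Put $\tilde q_e=(1-1/K)\tilde p_e+\theta/K$ and $\tilde\omega_e=\tilde q_e[b_e]/\theta[b_e]$. Following the doubly robust construction of Robins et al. (1994), define
$$\begin{aligned}W_K(M)={}&\|\mathbf A-\tilde{\mathbf P}\|^2+\|\hat{\mathbf P}_M-\tilde{\mathbf P}\|^2-2\langle\hat{\mathbf P}_M-\bar{\mathbf P}_M,\check{\mathbf P}-\tilde{\mathbf P}\rangle\\&-\frac2N\sum_e\tilde\omega_e\big(\hat p_e^{[k_e]}(M)-\tilde p_e\big)(a_e-\tilde p_e).\end{aligned}$$

**Theorem 3.** *In setting (i) or (ii), let $m$ be fixed and $K\ge3$. If $\mathbb EQ_K(M)=O(K^{-\alpha})$ for every $M$, then, uniformly over $\mathcal M$,*
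$$W_K(M)-L(M)-\Lambda=O_p\left(\frac{\log n}{n}+K^{-\alpha/2}\Big(\varepsilon_n+\frac{\sqrt K}{n}\Big)\right).$$

The hypothesis is the moment form of Condition 1, which is the form used in the proof of Cheng et al. For $K\le n$, the bound is $O_p\big(\log n/n\vee(nK^\alpha)^{-1/2}\big)$. Compared with (1), the term $K^{-\alpha}$ disappears, a factor $K^{-1/2}$ becomes $n^{-1/2}$, and $K$ need not diverge. The first term carries an extra logarithm. All proofs are in the Appendix.

## 5 Conclusions and Discussions

Smoothness of the graphon is enough to compare the realized losses of arbitrary estimators from a single network. Stability improves the accuracy for candidates with large loss, but asymptotically optimal selection does not require it.

Several questions remain open. The lower bound concerns the class in Theorem 2(b), and we do not claim that the exponents in Theorem 1 are optimal for a fixed graphon. Theorem 1 treats dense networks, and its polynomial-time version requires $0<f<1$. The tuning constants were chosen for the proofs, and we have not evaluated them numerically.

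# Appendix

## S.1 Proofs

### S.1.1 Proof of Lemma 1

Each coordinate is generated independently from its observation, its hold-out indicator and its imputed bit. On $\{e\in S_1\}$, the vector $x^1$ does not involve $x_e^0$. Bayes' rule gives (a).

We have $|\lambda_e-1|\le|\theta_e-p_e|/q_e[x_e^1]$. If $0<\theta_e<1$, then $p_e$ and $q_e$ lie in $[u/2,1-u/2]$, so this ratio is at most $2\kappa/u$. If $\theta_e=0$, then $p_e<3u/2$ and $u_0=u$. At a nonexceptional pair, the ratio is then at most $p_e/(1-p_e)\le3u_0$. The case $\theta_e=1$ is symmetric. This proves (b).

Bound the Kullback–Leibler divergence in each coordinate by the chi-square divergence. The same cases give
$$\mathrm{KL}\big(\mathrm{law}(x^1)\,\|\,\mathrm{law}(x^0)\big)\le w^2\sum_{e\in J}\frac{(\theta_e-p_e)^2}{p_e(1-p_e)}\le w^2N\Big(\frac{4r}u+3u_0\Big).$$
Coordinates with $p_e\in\{0,1\}$ have $\theta_e=p_e$ and contribute zero. Pinsker's inequality gives (c). ∎

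### S.1.2 Proof of Proposition 1

Take $\hat{\mathbf P}(M_\epsilon|\mathbf A)=\frac12+\epsilon(\mathbf A-\frac12)$ for $\epsilon\in\{0,1/24\}$. For $K\ge4$, no truncation occurs and
$$\hat{\mathbf P}_k(M_\epsilon)=\tfrac12+\frac{\epsilon}{1-w_k}\big(\mathbf A^{[-k]}-\tfrac12\big).$$
This differs from the full fit by at most one on fold $k$ and by $O(w_k)$ elsewhere. Hence $Q_K\le C/K$.

Let $s=\iint(f-1/2)^2=1/96$. The law of large numbers gives
$$V_K(M_\epsilon)\to\frac{1+\epsilon^2}4,\qquad \Lambda\to\frac14-s,\qquad L(M_\epsilon)\to s-2\epsilon s+\frac{\epsilon^2}4.$$
The discrepancy tends to $2\epsilon s$, which is $1/1152$ for $\epsilon=1/24$. The score selects $\epsilon=0$ with probability tending to one, while the two losses tend to $24/2304$ and $23/2304$. ∎

### S.1.3 Proof of Theorem 1

We use Theorem 2(a), proved in Section S.1.4, and the two lemmas below.

Lemma S.1 gives $\Pr(\Omega)\to1$. For large $n$, we have $\kappa\le u/2$ in every setting, and $u_0=0$ in (ii) and (iii). Substitution into (7) gives, respectively,
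$$O(n^{-33/32}\log n),\qquad O(n^{-5/4}\log^2n),\qquad O(n^{-11/10}\log^3n).$$
Thus $\Delta=O_p(\varepsilon_n)$.

Under the conditioning of Lemma 1, the contribution of $J$ to $R$ is centered and has variance at most $r/N$. So $R=O_p(\sqrt{r/N})$. On $\Omega$, (2) and (4) give
$$|V(M)-L(M)-\hat\Lambda|\le2\Delta\big(\sqrt{L(M)}+\sqrt r\big)+2|R|.$$
By (6) and the definition of $M_V$,
$$L(M_V)-L(M_o)\le2\Delta\big(\sqrt{L(M_V)}+\sqrt{L(M_o)}\big).$$
These inequalities prove (5). The ratio statements follow from Lemma S.2, because $\sqrt n\,\varepsilon_n\to0$ in all settings and $n\sqrt r\,\varepsilon_n\to0$ in (i) and (ii). ∎

**Lemma S.1.** *In each setting there is a pilot, not depending on $f$, with $\Pr(\Omega)\to1$. In setting (iii), it is computable in polynomial time.*

*Proof.* We combine least squares (Gao et al., 2015; Xu, 2018) with the node distance of Zhang et al. (2017). For related entrywise estimation, see Eldridge et al. (2016).

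Fix a half $J$. Let $\mathbf X$ be symmetric with zero diagonal and $X_e=2a_eI_{\{e\notin J\}}$. Given $\mu$, its upper entries are independent, lie in $[0,2]$, and have means $p_e$. In this proof, $\mathbf P$ is the full matrix with $p_{ii}=f(\mu_i,\mu_i)$.

*Entrywise error.* Put $\eta=\sqrt{\log n/n}$ and $s=\lceil n\eta/4\rceil$. With probability tending to one, the following hold.

1. Every subinterval of $[0,1]$ of length $y\ge\eta$ contains at least $ny/2$ latent points.
2. $|(\mathbf X^2-\mathbf P^2)_{il}|\le Cn\eta$ for all $i\ne l$.
3. The average of $\mathbf X-\mathbf P$ over every $s\times s$ submatrix is at most $C\sqrt{\log n/s}$ in absolute value.

The first follows from the Dvoretzky–Kiefer–Wolfowitz inequality. The others follow from Hoeffding's inequality and union bounds over at most $n^2$ and $n^{2s}$ choices. The diagonal contributes at most $2$ and $1/s$, respectively.

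Let $\mathcal N_i$ consist of the $s$ indices $i'$ with the smallest values of
$$d(i,i')=n^{-1}\max_{l\ne i,i'}|(\mathbf X^2)_{il}-(\mathbf X^2)_{i'l}|.$$
At least $s$ indices satisfy $|\mu_i-\mu_{i'}|\le\eta$, and these have $d(i,i')\le C\eta$. The same bound therefore holds on $\mathcal N_i$. For $i'\in\mathcal N_i$, choose $l,l'\notin\{i,i'\}$ with latent points within $\eta$ of $\mu_i,\mu_{i'}$, respectively. Then
$$\frac1n\sum_j(p_{ij}-p_{i'j})^2\le\frac1n\sum_j(p_{ij}-p_{i'j})(p_{lj}-p_{l'j})+C\eta\le C'\eta.$$
Let $\zeta=\max_j|p_{ij}-p_{i'j}|$. The Lipschitz function $|f(\mu_i,\cdot)-f(\mu_{i'},\cdot)|$ is at least $\zeta/2$ on an interval of length $c\zeta$. So either $c\zeta<\eta$ or $c\zeta^3/8\le C'\eta$. In both cases, $\zeta=O(\eta^{1/3})$. The average $p^*_{ij}$ of $\mathbf X$ over $\mathcal N_i\times\mathcal N_j$ consequently satisfies
$$\max_{i,j}|p^*_{ij}-p_{ij}|=O\big(\eta^{1/3}+\sqrt{\log n/s}\big)=o(\kappa).$$

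*Mean squared error.* Let $\hat{\mathbf X}$ minimize $\|\mathbf X-\mathbf U\|_F$ over a class $\Theta$. Suppose that $|\langle\mathbf X-\mathbf P,\mathbf D\rangle_F|\le\sigma\|\mathbf D\|_F$ for every $\mathbf D\in\Theta-\Theta$. For $\mathbf U\in\Theta$, the numbers $x=\|\hat{\mathbf X}-\mathbf P\|_F$ and $y=\|\mathbf U-\mathbf P\|_F$ satisfy $x^2\le y^2+2\sigma(x+y)$. Hence $x\le y+2\sigma$.

In (i) and (ii), let $\Theta$ contain the block-constant matrices for all partitions of the nodes into at most $k=\lceil\sqrt n\rceil$ groups. Then $\Theta-\Theta$ is covered by $k^{2n}$ subspaces of dimension at most $2k^2$. Their unit spheres have $1/2$-nets of size at most $5^{2k^2}$. By Hoeffding's inequality, we may take $\sigma^2=Cn\log n$ with probability tending to one, where $C$ is absolute. Grouping the latent points into $k$ equal intervals gives $y^2=O(n)$.

In (iii), let $\Theta$ contain the matrices of rank at most $2k$, where $k=\lceil n^{1/5}\rceil$. Then $\hat{\mathbf X}$ is a truncated singular value decomposition. The standard bound $\|\mathbf X-\mathbf P\|_{\mathrm{op}}\le C\sqrt n$ for bounded independent entries holds with probability tending to one and gives $\sigma^2=O(kn)$. A first-order expansion of $f$ in its first argument, on each of $k$ equal intervals, gives $y^2=O(n^2/k^4)$. Both terms are $O(n^{6/5})$.

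Finally, for $e\in J$, clip $\hat X_e$ to $[p_e^*-\kappa/2,p_e^*+\kappa/2]$ and then to $[0,1]$. Both intervals contain $p_e$, so no error increases, and each error is now at most $\kappa$. Summing the squared errors over both halves proves the lemma. ∎

**Lemma S.2.** *If $f$ is nonconstant and $C^2$, and $\log m=o(n)$, then $\Pr(L(M_o)\le c/n)\to0$ for some $c>0$.*

*Proof.* By symmetry, $\partial_xf$ is not identically zero. Choose disjoint closed intervals $I,I'\subset(0,1)$ with $|\partial_xf|\ge\gamma>0$ on $I\times I'$. Divide $I$ into $\lceil\sqrt n\rceil$ cells of equal length $s\asymp n^{-1/2}$.

Condition on the latent points outside $I$ and on the cell of every point inside $I$. The remaining vector $\zeta$ is uniform on a cube of side $s$ and some dimension $d$. With probability tending to one, both $d$ and the number of points in $I'$ are at least $c_1n$. Then
$$N\|\mathbf P(\zeta)-\mathbf P(\zeta')\|^2\ge c_1n\gamma^2|\zeta-\zeta'|^2.$$
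For fixed $\mathbf A$ and $M$, the set of $\zeta$ with $L(M)\le c/n$ therefore has diameter at most $C\sqrt c$. The unit ball in $\mathbb R^d$ has volume at most $(C/\sqrt d)^d$, so this set occupies at most a fraction $(C\sqrt c)^d$ of the cube.

For $x\in I$, we have Glaeser's inequality $|\partial_xf|^2\le Cf(1-f)$. To see this, take $t=\pm t_0\sqrt f$, for a small fixed $t_0$, in $0\le f(x+t,y)\le f+t\,\partial_xf+Ct^2$. The derivative vanishes if $f=0$, and the same argument applies to $1-f$.

Let $p_e^0$ be the probabilities at the center of the cube, and put $q_e=(1-2/n)p_e^0+1/n$. Taylor's formula and concavity give
$$(p_e(\zeta)-q_e)^2\le C\Big(\frac{p^0_e(1-p^0_e)}n+\frac1{n^2}\Big)\le\frac{C'}n\,q_e(1-q_e).$$
The likelihood ratio of $\mathbf P(\zeta)$ against independent $\mathrm{Ber}(q_e)$ entries thus has second moment at most $(1+C'/n)^N\le e^{C'n}$. Apply Cauchy–Schwarz under the product of this reference law and the uniform law of $\zeta$. The conditional probability that $L(M_o)\le c/n$ is at most $\{e^{C'n}m(C\sqrt c)^d\}^{1/2}$. This tends to zero for small $c$. ∎

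### S.1.4 Proof of Theorem 2

**Part (a).** Fix a half $J$ and work under the conditioning and hypothesis of Lemma 1. Put $D=Nr$. Let $\Gamma_J$ be the maximum of $|g\cdot(p-\check p)|$ over the normalized differences $g$ formed at $x^0$, before any coordinates are zeroed. Cauchy–Schwarz gives $N\Delta^2\le\Gamma_J^2+\Gamma_{J^c}^2$. Since $\Omega\subset\Omega_J\cap\Omega_{J^c}$, it suffices to bound $\mathbb E\Gamma_J^2$ by $N$ times the right side of (7).

Write
$$B=\frac\ell w+D\Big(\frac{\kappa^2}{u^2}+u_0\Big),\qquad \rho=w\sqrt{2N(r/u+u_0)}.$$
Both $p$ and every iterate belong to $\mathcal C=\{c\in[0,1]^J:|c-\tilde p|^2\le D\}$.

**Lemma S.3.** *Let $c\in\mathcal C$ be independent of $(S_1,x^0)$ given $x^1$. Form $z$ by (3) with $t=1$, and put $v=p-c$. Then $\xi=\max_{h\in\mathcal H(x^1)}|h\cdot(z-v)|$ satisfies $\mathbb E\xi^2\le CB$.*

*Proof.* Condition on $(x^1,c)$. By Lemma 1(a), the $z_e$ are independent with means $\lambda_ev_e$. Each $h$ vanishes at exceptional pairs, so Lemma 1(b) gives
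$$|h\cdot(\mathbb Ez-v)|\le2\sqrt D\,\big((2\kappa/u)\vee3u_0\big).$$
Moreover, $|h_ez_e|\le\tau/w$ and $\sum_e\mathrm{Var}(h_ez_e)\le2/w$. Apply Bernstein's inequality with a union bound over at most $(m+1)^2$ directions, and integrate the tail. This yields
$$\mathbb E\max_h|h\cdot(z-\mathbb Ez)|^2\le C\Big(\frac\ell w+\frac{\tau^2\ell^2}{w^2}\Big)=\frac{2C\ell}w.\qquad∎$$

**Lemma S.4.** *We have $\mathbb E\max_{h\in\mathcal H(x^0)}|h\cdot(p-\bar c)|^2\le C(D/T+D\rho+B)$.*

*Proof.* Extend the chain by one step to define $c^T$. Put $\gamma_j=\max_{h\in\mathcal H(x^0)}|h\cdot(p-c^j)|$. For each starting point $x\in\{0,1\}^J$, define
$$F_j(x)=\mathbb E\big[\,|p-c^j|^2-\gamma_j^2/4\ \big|\ x^0=x\big]\in[0,4D].$$

The vector $c^{j+1}$ results from applying the update at $t=1$ to a vector $c$. This $c$ is computed from $(x^1,S_2,x^2,\dots)$ by exactly the rule that computes $c^j$ from $(x^0,S_1,x^1,\dots)$. Since the chain is Markov, Lemma S.3 applies to $c$. Since it is time-homogeneous, $v=p-c$ and $\gamma=\max_{h\in\mathcal H(x^1)}|h\cdot v|$ satisfy
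$$\mathbb E\big[|v|^2-\gamma^2/4\big]=\mathbb EF_j(x^1)\le\mathbb EF_j(x^0)+4D\rho.\tag{8}$$
The inequality is Lemma 1(c).

Let $y=h^*\cdot z$. Symmetry of $\mathcal H(x^1)$ gives $y\ge0$ and $\gamma\le y+\xi$. Also $h^*\cdot v\ge y-\xi$ and $|h^*|\le1$. The projections do not increase the distance to $p$, so
$$|p-c^{j+1}|^2\le|v|^2-y^2+2y\xi\le|v|^2-\frac{y^2}2+2\xi^2\le|v|^2-\frac{\gamma^2}4+\frac52\xi^2.$$
Taking expectations and using (8), we obtain
$$\tfrac14\mathbb E\gamma_j^2\le\mathbb E|p-c^j|^2-\mathbb E|p-c^{j+1}|^2+4D\rho+CB.$$
Average over $0\le j<T$. The sum telescopes, and $|p-c^0|^2\le D$. Convexity of $c\mapsto\max_h|h\cdot(p-c)|^2$ completes the proof. ∎

It remains to restore the zeroed coordinates. Let $h\in\mathcal H(x^0)$ come from $g$, and let $\mathcal X$ be the set of exceptional pairs at $x^0$. Then
$$|g\cdot(p-\check p)|\le|h\cdot(p-\bar c)|+\sum_{|g_e|>\tau}|g_e|+\Big(\sum_{e\in\mathcal X}(p_e-\tilde p_e)^2\Big)^{1/2}.$$
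The middle term is at most $1/\tau=\sqrt{\ell/w}$. Each pair is exceptional with probability at most $3u_0/2$, so the last term has second moment at most $3u_0D/2$. Therefore $\mathbb E\Gamma_J^2\le C(D/T+D\rho+B)$, which proves (7).

**Part (b).** Choose $2T$ disjoint groups of $\lfloor N/(2T)\rfloor\ge N/(4T)$ pairs. Draw independent fair signs $\sigma_e$ and independent fair bits $\beta_j$. Set $p_e=\frac12+\sqrt r\,\beta_j\sigma_e$ on group $j$, and $p_e=\frac12$ outside the groups.

Let $M'$ return the constant $1/2$. Define $M$ by a random table, drawn before the data. Independently for each input $\mathbf B$, draw a uniform group $j(\mathbf B)$ and independent signs $\sigma_e^{\mathbf B}$ that equal $2B_e-1$ with probability $\frac12+\sqrt r$. The output is $1/2$ outside group $j=j(\mathbf B)$. On that group, it is $\frac12+\sqrt r\,\sigma_e$ if $\beta_j=1$, and $\frac12+\sqrt r\,\sigma_e^{\mathbf B}$ if $\beta_j=0$.

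Condition on $j(\mathbf A)=j$. Under either value of $\beta_j$, the entries of $\mathbf A$ in group $j$ are independent fair bits. In both cases, the output signs agree with $2a_e-1$ independently with probability $\frac12+\sqrt r$. The data and the first fit therefore carry no information about $\beta_j$.

Each new input is assigned to group $j$ with probability $1/(2T)$. Until this happens, the conditional law of the answers does not depend on $\beta_j$. With probability at least $1/2$ it never happens, and $\beta_j$ is then fair given everything the score has seen.

Put $d=\|\hat{\mathbf P}_M-\hat{\mathbf P}_{M'}\|\ge\frac12\sqrt{r/T}$. Since $L(M)-L(M')=(1-2\beta_j)d^2$, the score difference has error at least $d^2$ with probability at least $1/4$. By averaging, the same holds for some fixed $\mathbf P$ and some fixed table. ∎

### S.1.5 Proof of Theorem 3

Fix $M$ and write $\delta_e=p_e-\tilde p_e$ and $\mathbf B^k=\mathbf A^{[-k]}$. Put $g_e(\mathbf B^k)=\hat p_e^{[k]}(M)-\tilde p_e\in[-1,1]$. By (2),
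$$W_K(M)-L(M)-\hat\Lambda=2R+2\langle\hat{\mathbf P}_M-\bar{\mathbf P}_M,\mathbf P-\check{\mathbf P}\rangle-\frac2N\sum_eY_e,$$
where
$$Y_e=\sum_kg_e(\mathbf B^k)\big\{I_{\{k_e=k\}}\tilde\omega_e(a_e-\tilde p_e)-\delta_e/K\big\}.$$
The first term is $O_p(1/n)$. The second is at most $2\Delta\sqrt{Q_K(M)}=O_p(\varepsilon_nK^{-\alpha/2})$ in absolute value. It remains to bound the sum of the $Y_e$ over each half $J$.

Condition on $\mathbf P$, the split and the observations outside $J$. This fixes the pilot on $J$ and amounts to replacing $p_e$ by $a_e$ outside $J$. With that convention, each $\mathbf B^k$ has independent entries with means $q_e=(1-1/K)p_e+\theta/K\in(0,1)$. Constants below may depend on $\theta$.

For $e\in J$, put $\omega_e=q_e[b_e]/\theta[b_e]$ and $z_e=\omega_e\delta_e+\tilde\omega_e(a_e-p_e)$. Then $|\tilde\omega_e(a_e-\tilde p_e)-z_e|\le C\delta_e^2$. On $\Omega_J$, the sum $\sum_{e\in J}Y_e$ is thus within $CNr$ of
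$$\mathcal E(g)=\sum_{e\in J}G_e,\qquad G_e=\sum_kg_e(\mathbf B^k)\big\{I_{\{k_e=k\}}z_e-\delta_e/K\big\}.$$
The theorem follows from the next lemma after removing the conditioning.

**Lemma S.5.** *Under this conditioning, $\mathbb E\,\mathcal E(g)^2\le CN\{1+K\,\mathbb EQ_K(M)\}$.*

*Proof.* Expand each $g_e$ in the orthonormal basis $\prod_{e'\in U}(B_{e'}-q_{e'})/\sqrt{q_{e'}(1-q_{e'})}$, indexed by sets $U$ of pairs. Let $s_U$ be the sum over $e\in J$ of the squared coefficients at $U$, so that $\sum_Us_U\le N$. We first prove two bounds for arbitrary, possibly unbounded, $g$.

Bayes' rule and $q_e[y]\ge\frac23p_e(1-p_e)$ give
$$\mathbb E[I_{\{k_e=k\}}z_e\mid B_e^k=y]=\frac{\delta_e}K,$$
$$\mathbb E[I_{\{k_e=k\}}z_e^2\mid B_e^k=y]=\frac{q_e[y]^2\delta_e^2+\tilde q_e[y]^2p_e(1-p_e)}{Kq_e[y]\,\theta[y]}\le\frac CK.$$
Given $\mathbf B^k$, the summands of $\mathcal E(g)$ with index $k$ are therefore independent and centered. Cauchy–Schwarz over $k$ gives
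$$\mathbb E\,\mathcal E(g)^2\le CK\sum_Us_U.\tag{9}$$

For the second bound, let $\mathbb E_e$ integrate out the triple $(a_e,b_e,k_e)$. The two conditional moments give $\mathbb E_eG_e=0$. They also give $\mathbb EG_e^2\le C\,\mathbb Eg_e^2$, because only one fold indicator is nonzero. For $e\ne e'$, we use the covariance identity common in analyses of cross-validation (see Bayle et al., 2020):
$$\mathbb E[G_eG_{e'}]=\mathbb E\big[(G_e-\mathbb E_{e'}G_e)(G_{e'}-\mathbb E_eG_{e'})\big].$$
It follows by expanding the product and using $\mathbb E_eG_e=\mathbb E_{e'}G_{e'}=0$. The variable $G_e-\mathbb E_{e'}G_e$ is obtained from $G_e$ by keeping only the basis terms of $g_e$ that contain $e'$. Applying $xy\le(x^2+y^2)/2$ gives
$$\mathbb E\,\mathcal E(g)^2\le C\sum_U(1+|U|)s_U.\tag{10}$$
Since $\mathcal E$ is linear, we may use (10) for the terms with $|U|<K$ and (9) for the rest. Hence
$$\mathbb E\,\mathcal E(g)^2\le CN+C\sum_U\min(|U|,K)\,s_U.\tag{11}$$

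Finally, with $t=1/K\le1/3$, direct calculation gives
$$\mathrm{Cov}(B_e^1,B_e^2)=(1-2t)p_e(1-p_e)-t^2(\theta-p_e)^2,$$
$$q_e(1-q_e)\ge(1-t)p_e(1-p_e)+t(1-t)(\theta-p_e)^2.$$
The correlation of $B_e^1$ and $B_e^2$ is therefore at most $1-t$ in absolute value. These pairs are independent across $e$, so
$$4N\,\mathbb EQ_K(M)\ge\mathbb E|g(\mathbf B^1)-g(\mathbf B^2)|^2\ge2\sum_U\big\{1-(1-t)^{|U|}\big\}s_U\ge\frac1K\sum_U\min(|U|,K)\,s_U.$$
Substitution into (11) completes the proof. ∎
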